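\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Round-by-Round Proof of the Convergence Bound for Pruned Time-triggered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-triggered federated learning (TT-Fed) sorts its users into $M$ tiers that report at different periods. Zhang, Deng, and Mahmoodi combined it with model pruning and based their design, TT-Prune, on an upper bound for the summed squared gradient norms. The bound contains a parameter $\xi\in(0,M)$ that comes from a mean value argument. In this paper, we give a short proof of this bound, with the same constants and for all such $\xi$ at once. For $M\ge2$, we show that the error terms dominate the gradient in each round separately, so the loss never has to be tracked. For $M\ge 4$ this is the Cauchy--Schwarz inequality, and for $M=2,3$ it follows by projecting one aggregation step onto a line. Neither convexity nor a mean value argument is needed. An example shows that the bounded-gradient condition invoked in the original proof cannot be omitted.
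\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets wireless devices train a common model while their data stay where they were collected \cite{mcmahan}. A synchronous server has to wait for its slowest device, whereas an asynchronous server has to cope with frequent and stale uploads \cite{xie}. Tiered schemes such as FedAT \cite{chai} lie between these extremes. In time-triggered FL (TT-Fed) \cite{zhou}, the server aggregates on a fixed clock, and the $m$-th of $M$ tiers reports once in every $m$ rounds.

Model pruning lowers the cost of each report \cite{jiang}. The authors of \cite{liu} selected pruning ratios and bandwidth in hierarchical networks by minimizing a bound on the gradient norm. Zhang, Deng, and Mahmoodi followed this approach for TT-Fed and obtained the TT-Prune scheme. Their main result, from which their optimization objective is taken, was announced in \cite{conf} and appears with a proof as Theorem~1 of \cite{ttprune}. We know of no other proof.

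That proof adapts the analysis of \cite{zhou} and occupies Eqs.~(29)--(46) of \cite{ttprune}. It splits the change of the loss among the tiers, derives a descent inequality for each tier, and replaces the aggregation weights by a mean value $\xi$. It then decomposes the deviation of each tier gradient and telescopes the result. Three of these steps need further justification. The splitting uses convexity, which is not assumed. The number $\xi$ is obtained in each round separately but is then treated as a constant. Finally, Eq.~(38) there divides one tier's share of the global gradient by the data size of the tier instead of that of the network.

These difficulties all arise from following the loss along the trajectory, which turns out to be unnecessary when there is more than one tier. Our contributions are the following.
\begin{enumerate}
\item For $M\ge2$, we bound the gradient in every single round by the error terms of \cite{ttprune}. The argument uses at most one aggregation step and a few scalar inequalities.
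\item We deduce Theorem~1 of \cite{ttprune}, with unchanged constants, for non-convex losses and for every $\xi\in(0,M]$. The case $M=1$ is the standard descent estimate for inexact gradients \cite{ghadimi,ajalloeian}, which we include for completeness.
\item We show by an example that the gradient bound used in the proof in \cite{ttprune}, although absent from the list of assumptions there, has to be kept as a hypothesis.
\end{enumerate}

Section~II describes the model, and Section~III states the results. Section~IV gives the example, and Section~V concludes. The whole proof of the theorem consists of Eq.~(\ref{tier}) and Appendices~A and~B.

\section{System Model}
This section recalls the part of the model of \cite{ttprune} on which the theorem depends.

\subsection{TT-Fed Framework}
The users form nonempty tiers $\mathcal S_1,\dots,\mathcal S_M$, and $S_m=|\mathcal S_m|$. User $u$ holds $n_u\ge1$ samples, and $f_u:\mathbb R^d\to\mathbb R$ is the sum of its sample losses. Tier $m$ holds $D_m=\sum_{u\in\mathcal S_m}n_u$ samples, and $D=\sum_mD_m$. We put $s_m=S_m/D_m\le1$. As in \cite[Eq.~(37)]{ttprune}, the global loss and the tier gradients are
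\begin{equation}
F=\frac1D\sum_u f_u,\qquad g_m=\frac1{D_m}\sum_{u\in\mathcal S_m}\nabla f_u ,
\end{equation}
so that $\nabla F=\sum_m(D_m/D)g_m$. We write $w^*$ for a minimizer of $F$, and $w^k$ for the global model after round $k\ge0$. Sums over $m$ run from $1$ to $M$.

\subsubsection{Local Learning and Intra-tier Aggregation}
Tier $m$ reports in round $k\ge1$ when $m$ divides $k$. Each of its users takes a gradient step of size $\lambda$ from $w^{k-m}$ on its average loss $f_u/n_u$. Averaging the results with weights $n_u/D_m$ gives
\begin{equation}
w_{\mathrm I,m}^k=w^{k-m}-\lambda\big(g_m(w^{k-m})+e_m^k\big),
\label{intra}
\end{equation}
where $e_m^k$ is the pruning error defined in Section~II-B.

\subsubsection{Global Aggregation}
The server forms
\begin{equation}
w^k=\Big(1-\sum_m a_m^k\Big)w^{k-1}+\sum_m a_m^k\,w_{\mathrm I,m}^k ,
\label{global}
\end{equation}
with weights
\begin{equation}
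a_m^k=\mathds 1\{k\bmod m=0\}\,
\frac{\lfloor k/(M+1-m)\rfloor}{\sum_{j=1}^M\lfloor k/j\rfloor}.
\label{weights}
\end{equation}
These weights are nonnegative, and their sum is at most one.

\subsection{Model Pruning}
A reporting user $u\in\mathcal S_m$ evaluates its gradient at a masked copy $\widetilde w_u^k$ of $w^{k-m}$. Thus
\begin{equation}
e_m^k=\frac1{D_m}\sum_{u\in\mathcal S_m}\big(\nabla f_u(\widetilde w_u^k)-\nabla f_u(w^{k-m})\big),
\label{error}
\end{equation}
and we set $e_m^k=0$ when tier $m$ does not report. The masks and $w^0$ may be random. Following \cite[Sec.~III]{ttprune}, each tier keeps its pruning ratio during training, so $\rho_{k,m}=\rho_m$. Other conventions are treated in Remark~2.

\section{Convergence Analysis}
We use the learning rate $\lambda=1/(2L)$ chosen in \cite[Appendix~A]{ttprune}, and the following assumptions with positive constants $L,\delta,\varepsilon,\phi$.
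\begin{enumerate}
\item \textbf{Smoothness}: every $\nabla f_u$ is $L$-Lipschitz.
\item \textbf{Bounded change of the global model}: for all rounds $j\le k$ with $k-j\le M-1$,
\begin{subequations}\label{change}
\begin{gather}
(w^j-w^k)^\top\nabla F(w^k)\le\delta\|\nabla F(w^k)\|^2,\label{delta}\\
\|w^j-w^k\|\le\varepsilon.\label{eps}
\end{gather}
\end{subequations}
\item \textbf{Bounded local gradients}: $\E\|\nabla f_u(w^k)\|^2\le\phi^2$ for all $u$ and $k$.
\item \textbf{Bounded pruning noise}: $\E\|\widetilde w_u^k-w^{k-m}\|^2\le\rho_mD^2$ whenever $u\in\mathcal S_m$ reports in round $k$.
\end{enumerate}

Assumptions 1, 2, and 4 are those of \cite{ttprune}, where smoothness is applied to each $f_u$ in Eq.~(40). Assumption~3 is the condition through which $\phi$ enters the proof in \cite{ttprune}, and it is stated there just before Eq.~(42). The list of assumptions in \cite{ttprune} has in its place a condition on gradient changes, which neither proof uses. Section~IV shows that the listed condition would not suffice.

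Each of $g_m$ and $e_m^k$ is a sum of $S_m$ terms divided by $D_m$. By the triangle inequality, $g_m$ is therefore $Ls_m$-Lipschitz, and
\begin{equation}
\E\|g_m(w^k)\|^2\le s_m^2\phi^2,\qquad
\E\|e_m^k\|^2\le L^2s_m^2\rho_mD^2 .
\label{tier}
\end{equation}

Put $c=2(M-1)^2/M$. The error terms of the theorem are collected in
\begin{equation}
\begin{aligned}
N={}&4L^2\varepsilon^2+\frac{6L^2}{M}\sum_m s_m^2(\varepsilon^2+2\rho_mD^2)\\
&+\frac{c\,\phi^2}{D^2}\sum_mS_m^2 .
\end{aligned}
\label{N}
\end{equation}

\textbf{Lemma 1:} Let Assumptions 1--4 hold, and let $M\ge2$. Then every round $k\ge1$ satisfies
\begin{equation}
(1-4L\delta)\,\E\|\nabla F(w^k)\|^2\le N .
\label{round}
\end{equation}

\textit{Proof}: See Appendix~A.

Adding up Eq.~(\ref{round}), and treating a single tier separately, gives the bound of \cite{ttprune}.

\textbf{Theorem 1:} Let Assumptions 1--4 hold with $\delta<\frac1{4L}$. For all $M\ge1$, all $K\ge1$, and every $\xi\in(0,M]$,
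\begin{equation}
\begin{aligned}
&\frac{\xi}{4L}\sum_{k=1}^K\E\|\nabla F(w^k)\|^2
\le\frac{\E[F(w^0)]-F(w^*)}{1-4L\delta}\\
&\quad+\xi\frac{3LD^2}{(1-4L\delta)M}\sum_{k=1}^K\sum_{m=1}^M\frac{S_m^2}{D_m^2}\rho_{k,m}
+\frac{K\xi L\varepsilon^2}{1-4L\delta}\\
&\quad+\frac{\xi K}{(1-4L\delta)2M}\Big(3L\Omega_1+\frac{M-1}{LD^2}\Omega_2\Big),
\end{aligned}
\label{main}
\end{equation}
where
\begin{equation}
\Omega_1=\sum_{m=1}^M\frac{S_m^2}{D_m^2}\varepsilon^2,\qquad
\Omega_2=\sum_{m=1}^M\sum_{j\ne m}S_j^2\phi^2 .
\end{equation}

\textit{Proof}: See Appendix~B.

\textit{Remark 1}: In \cite{ttprune}, $\xi$ is an unspecified point of $(0,M)$. Theorem~1 covers whichever point is meant. For $M\ge2$, Lemma~1 shows in addition that the first term on the right of Eq.~(\ref{main}) can be deleted.

\textit{Remark 2}: The recursion expanded in the original proof, namely Eqs.~(2)--(4) and (37a) of \cite{ttprune}, is the special case $\widetilde w_u^k=w^{k-m}$. Assumption~4 then holds with $\rho_m=0$, so Eq.~(\ref{main}) is valid for arbitrary time-varying $\rho_{k,m}\ge0$. One may also let the local step start from $\widetilde w_u^k$. This adds $2L\sum_{u\in\mathcal S_m}(n_u/D_m)(w^{k-m}-\widetilde w_u^k)$ to $e_m^k$. Our proofs use the size of $e_m^k$ only through Eq.~(\ref{tier}), so they cover this variant with $(s_m+2)^2\rho_m$ in place of $s_m^2\rho_m$.

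\textit{Remark 3}: For $M\ge4$, the proof of Lemma~1 does not use the update rule. In that range Eq.~(\ref{main}) is a consequence of Assumption~3 alone, and it should not be read as a measure of how fast training converges.

\section{Numerical Example}
The condition listed as Eq.~(19) of \cite{ttprune} asks, for some $\beta>0$ and all $0\le k-j\le M-1$, that
\begin{equation}
\begin{gathered}
\|\nabla f_u(w^j)\|\le\beta\|\nabla f_u(w^k)\|,\\
\|\nabla f_u(w^j)-\nabla f_u(w^k)\|\le\phi .
\end{gathered}
\label{listed}
\end{equation}
The following example shows that this cannot replace Assumption~3. It plays no part in the proof of Theorem~1.

Take $d=1$, $M=2$, $L=1/2$, and $\lambda=1$, with no pruning and $50$ samples per user. Tier~1 has $10^4$ users with $f_u(w)=w^2/4$, and tier~2 has one user with $f_u(w)=-50w$. Training starts at the minimizer $w^0=w^*=1/100$. The second tier has almost no data but a large aggregation weight, so it pulls the model away from $w^*$.

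\textbf{Proposition 1:} This system has convex losses. It satisfies Assumptions 1, 2, and 4 and Eq.~(\ref{listed}) with $\delta=0.35<\frac1{4L}$, $\varepsilon=2/3$, $\phi=1/3$, $\beta=2$, and $\rho_m=0$. For all large $K$, Eq.~(\ref{main}) fails for every $\xi>0$.

\textit{Proof}: See Appendix~C.

\section{Conclusion}
We proved the convergence bound behind TT-Prune with its original constants, without convexity, and for every admissible value of $\xi$. With two or more tiers the bound holds round by round, and at most one aggregation step is needed to see this. The proof also shows that the error terms are generous. A bound with a smaller error floor would give more information about the effect of pruning.

\appendices
\section{Proof of Lemma 1}
Fix $k\ge1$, and let $r=M\lceil k/M\rceil$ be the first round from $k$ onward in which tier $M$ reports. Write $\nabla F(w^k)=tv$ with $t\ge0$ and $\|v\|=1$. Put
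\[
x_m=v^\top g_m(w^k),\quad y_m=\frac{D_m}{D}x_m,\quad \eta_m=Ls_m\varepsilon+\|e_m^r\| ,
\]
so that $t=\sum_my_m$. We show that $H\le R$ in every realization, where
\begin{equation}
\begin{aligned}
H&=t^2-c\sum_my_m^2,\\
R&=4L\delta t^2+4L^2\varepsilon^2+\frac4M\sum_m\eta_m^2 .
\end{aligned}
\end{equation}
Taking expectations then proves the lemma. Indeed, Eq.~(\ref{tier}) and $(a+b)^2\le\frac32a^2+3b^2$ give $\E y_m^2\le S_m^2\phi^2/D^2$ and $\E\eta_m^2\le\frac32L^2s_m^2(\varepsilon^2+2\rho_mD^2)$.

By the Cauchy--Schwarz inequality, $\sum_my_m^2\ge t^2/M$, so $H\le\big(1-2(1-1/M)^2\big)t^2$. Hence $H\le0$ if $M\ge4$, and $H\le t^2/2$ always. We may therefore assume that $H>0$, $M\in\{2,3\}$, and $8L\delta<1$. In particular, $t>0$.

\textit{1) Bounding $H$ by the first and last tiers.} If $M=2$, then $H=2y_1y_2$. If $M=3$ and $\{i,j,l\}=\{1,2,3\}$, then
\[
15H=16y_iy_j-16(y_i-y_j)^2-(5y_l-3y_i-3y_j)^2 .
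\]
In both cases $0<M(M+2)H\le16y_iy_j$ for all $i\ne j$. So the $y_m$ have a common sign, which is positive because their sum is $t$. Since $D_1D_M\le D^2/4$,
\begin{equation}
(M+2)H\le\frac4Mx_1x_M\le\Big(\frac{x_1}M+x_M\Big)^2 .
\label{lower}
\end{equation}

\textit{2) Projecting round $r$ onto $v$.} Write $a_m=a_m^r$ and $h=\sum_m1/m$. As $M$ divides $r$, the denominator in Eq.~(\ref{weights}) lies between $r+(M-1)r/M\ge3r/2$ and $hr$. Thus
\begin{equation}
\frac1h\le a_M\le\frac23,\qquad a_1=\frac{a_M}M,\qquad a_m\le\frac{a_M}{M+1-m}.
\label{a}
\end{equation}
By Eqs.~(\ref{intra}) and (\ref{global}),
\[
\sum_ma_m\big(g_m(w^{r-m})+e_m^r\big)=2L(\bar w-w^r),
\]
where $\bar w$ is a convex combination of the $w^j$ with $r-M\le j<r$, in which $w^{r-M}$ has weight $a_M$. We claim that the inner product with $v$ yields
\begin{equation}
\sum_ma_m(x_m-\eta_m)\le2L(\varepsilon+\delta t).
\label{proj}
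\end{equation}
Note that $v^\top(g_m(w^{r-m})+e_m^r)\ge x_m-\eta_m$ whenever $w^{r-m}$ is within $\varepsilon$ of $w^k$. Now apply Eq.~(\ref{change}).
\begin{itemize}
\item If $k<r$, all these $w^j$ are within $\varepsilon$ of $w^k$. Moreover, $v^\top(w^j-w^r)$ is at most $\varepsilon$ for $j\ge k$, and at most $\delta t+\varepsilon$ for $j<k$ by passing through $w^k$. This gives Eq.~(\ref{proj}).
\item If $k=r$, then $\|w^j-w^k\|\le\varepsilon$ and $v^\top(w^j-w^r)\le\delta t$ for $j>r-M$. For $j=r-M$, both bounds grow by $\varepsilon$, by passing through $w^{j+1}$. This adds $a_M(Ls_M+2L)\varepsilon\le2L\varepsilon$ to the bound $2L\delta t$, and again gives Eq.~(\ref{proj}).
\end{itemize}

\textit{3) Combining the two bounds.} Divide Eq.~(\ref{proj}) by $a_M$. Since all $x_m$ are positive, Eq.~(\ref{a}) gives
\[
0<\frac{x_1}M+x_M\le h(2L\varepsilon)+h(2L\delta t)+\sum_m\frac{\eta_m}{M+1-m}.
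\]
Since $8L\delta<1$, we also have $(2L\varepsilon)^2+8(2L\delta t)^2+\frac4M\sum_m\eta_m^2\le R$. By Eq.~(\ref{lower}) and the Cauchy--Schwarz inequality,
\begin{equation}
(M+2)H\le\Big(\frac98h^2+\frac M4\sum_m\frac1{m^2}\Big)R .
\end{equation}
The factor in parentheses is $101/32<4$ for $M=2$, and $461/96<5$ for $M=3$. Hence $H\le R$. \hfill$\blacksquare$

\section{Proof of Theorem 1}
Let $\Delta=\E[F(w^0)]-F(w^*)\ge0$. Multiply Eq.~(\ref{main}) by $4L(1-4L\delta)/\xi$. Since $\Omega_2=(M-1)\phi^2\sum_mS_m^2$, it becomes
\begin{equation}
(1-4L\delta)\sum_{k=1}^K\E\|\nabla F(w^k)\|^2\le\frac{4L\Delta}{\xi}+KN .
\label{short}
\end{equation}
For $M\ge2$, this follows by summing Eq.~(\ref{round}).

For $M=1$, the update is $w^{k+1}=w^k-\lambda(\nabla F(w^k)+e_1^{k+1})$. As $\nabla F$ is $L$-Lipschitz,
\[
\begin{aligned}
&F(w^{k+1})-F(w^k)\\
&\quad\le\nabla F(w^k)^\top(w^{k+1}-w^k)+L\|w^{k+1}-w^k\|^2\\
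&\quad=\big(\|e_1^{k+1}\|^2-\|\nabla F(w^k)\|^2\big)/(4L).
\end{aligned}
\]
By Eqs.~(\ref{tier}) and (\ref{N}), $\E\|e_1^{k+1}\|^2\le N/12$. Summing over $k=0,\dots,K$ gives $\sum_{k=1}^K\E\|\nabla F(w^k)\|^2\le4L\Delta+KN$. This implies Eq.~(\ref{short}) because $\xi\le1$. \hfill$\blacksquare$

\section{Proof of Proposition 1}
Assumptions 1 and 4 are immediate. Put $z_k=g_1(w^k)=w^k/100$. Then $g_2=-1$, $z_0=10^{-4}$, and $F'(w^k)=(10^4z_k-1)/10001$. The aggregation weights are $(b_n,0)$ in round $2n+1$, where $b_n=n/(3n+1)$, and $(1/3,2/3)$ in even rounds. With $\kappa_n=1+0.99b_n\in[1,4/3]$, the recursion reads
\[
\begin{aligned}
w^{2n+1}-w^{2n}&=-b_nz_{2n},\\
w^{2n+2}-w^{2n+1}&=\tfrac23-\big(\tfrac13-0.67b_n\big)z_{2n},\\
z_{2n+2}&=\big(1-\tfrac{\kappa_n}{300}\big)z_{2n}+\tfrac1{150}.
\end{aligned}
\]
The last line gives $0<z_{2n}\le2$ for all $n$, $z_{2n}\ge1/150$ for $n\ge1$, and $\liminf_nz_{2n}\ge3/2$.

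Consequently, odd rounds move the model down by at most $2/3$, and even rounds move it up by at most $2/3$. Also $w^k\ge\frac{299}{300}w^{k-1}>0$. This proves Eqs.~(\ref{eps}) and (\ref{listed}).

For $n\ge1$ and $k\in\{2n,2n+1\}$,
\[
F'(w^k)\ge\frac{10^4\cdot\frac{299}{300}-150}{10001}\,z_{2n}\ge0.98\,z_{2n}>0 .
\]
For $k=2n+1\ge3$, we get $w^{k-1}-w^k\le z_{2n}/3\le0.35F'(w^k)$. For $k=1$ and for even $k$, the product $(w^{k-1}-w^k)F'(w^k)$ is nonpositive. This proves Eq.~(\ref{delta}).

Finally, $s_1=s_2=1/50$, so
\[
N\le\tfrac49+\tfrac34\cdot\tfrac2{2500}\cdot\tfrac49+\tfrac1{9\cdot2500}<0.45,
\]
whereas $\liminf_k(1-4L\delta)F'(w^k)^2\ge0.3\cdot1.47^2>0.64$. Since $\Delta=0$, Eq.~(\ref{short}) fails for all large $K$, whatever the value of $\xi>0$. \hfill$\blacksquare$

\end{document}
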